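\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\J}{\mathfrak{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\bf Residual and Past Extropy of Almost All Coherent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what proportion of the coherent systems with $n$ labelled i.i.d.\ components have decreasing residual extropy (DREX), and what proportion have an increasing failure rate (IFR). For Weibull components, both proportions tend to $1$ if the shape parameter exceeds $4/(4-\log 2)=1.2096\ldots$, and to $0$ if it is smaller. At the critical shape they tend to $0$ along even $n$ and to $1/2$ along odd $n$. The noncritical cases follow from a criterion for components with a positive, continuously differentiable density. Without any smoothness, an IFR component that makes almost all systems DREX has a survival function eventually below $\exp(-t^\beta)$ for every $\beta<(1+\sqrt2)/2=1.2071\ldots$, and this constant is sharp. In contrast, almost all systems of Weibull or gamma components with shape above $1/2$ have increasing past extropy. The proofs use the description of typical monotone Boolean functions due to Korshunov and Shmulevich.
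\end{abstract}

\section{Introduction}

Let $X$ be the lifetime of a component, with density $f$, distribution function $F$ and survival function $S=1-F$. Write $\lambda=f/S$ for its hazard rate, $\tau=f/F$ for its reversed hazard rate and $\Lambda=-\log S$ for its cumulative hazard. The extropy of Lad \emph{et al.} \cite{lad} is $-\frac12\int f^2$. Conditioning on survival to time $t$, or on failure by time $t$, gives the residual extropy of Qiu and Jia \cite{qiu} and the past extropy (see \cite{kamari}):
\[
\J(X;t)=-\frac{1}{2S^2(t)}\int_t^\infty f^2(u)\,du,\qquad
\widetilde\J(X;t)=-\frac{1}{2F^2(t)}\int_{-\infty}^t f^2(u)\,du .
\]
Throughout, logarithms are natural, and ``increasing'' and ``decreasing'' are meant in the weak sense.

\begin{definition}
The lifetime $X$ is DREX if $\J(X;t)$ is decreasing in $t$, and IPEX if $\widetilde\J(X;t)$ is increasing in $t$. It is IFR if $\lambda$ is increasing, and DRHR if $\tau$ is decreasing.
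\end{definition}

Much work concerns the passage of such properties from independent and identically distributed (i.i.d.) components to the lifetime $T$ of a coherent system. Esary and Proschan \cite{esary} proved that $k$-out-of-$n$ systems preserve IFR. Samaniego \cite{sam85} showed that a system preserves IFR exactly when a rational function $\psi$ built from its signature is increasing, and Navarro \emph{et al.} \cite{navarro} treated further classes and dependent components. Toomaj \emph{et al.} \cite{toomaj} showed that parallel systems preserve DREX. Kayid \cite[Theorems 3.5 and 4.2]{kayid} extended this to systems whose signature and function $\psi$ are both increasing, and gave a dual result for IPEX. The same paper shows that series systems do not preserve DREX.

These results concern one structure at a time, and they leave open whether monotone residual extropy is the rule or the exception. We therefore fix the component distribution and count structures. Among all coherent systems with $n$ labelled components, let $P_n(X)$ be the proportion whose lifetime is DREX when the components are i.i.d.\ copies of $X$. Define $Q_n(X)$ in the same way for IFR, and $\widetilde P_n(X)$ for IPEX. We know of no earlier study of these proportions. The closest work is on stack filters, which are coherent systems under another name. There Korshunov and Shmulevich \cite{ks} and Shmulevich \emph{et al.} \cite{syak} used the structure of typical monotone Boolean functions to study the statistical behaviour and robustness of typical filters. That structure theorem is our combinatorial input.

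We find that almost no system preserves IFR, DREX or IPEX. Hence no closure theorem for these classes can cover a positive proportion of systems as $n\to\infty$. Nevertheless, almost all systems are IFR and DREX when the components age fast enough. For a smooth IFR component, the deciding quantity is the right-hand limit of the index $\Lambda\lambda'/\lambda^2$, when it exists, and its critical value is
\[
\gamma_0=\frac{\log2}{4}.
\]
For Weibull components with shape $\beta$, this gives the critical shape $\beta^*=4/(4-\log2)$ and the following common limits of $P_n(X)$ and $Q_n(X)$:
\[
\begin{array}{c|ccc}
 &\beta<\beta^*&\beta=\beta^*&\beta>\beta^*\\ \hline
n\text{ even}&0&0&1\\
n\text{ odd}&0&1/2&1
\end{array}
\]
The reason is that a typical system is close to a majority system, but has a rare family of path sets that are smaller than the others by one component. Conditionally on survival, this family takes over when $\Lambda(t)$ is near $\frac n2\log2$. The ratio $\lambda_T/\lambda$ then falls by one, and the growth of $\lambda$ has to make up for this fall.

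Section 2 recalls signatures and the structure of a typical system. Section 3 proves the criterion for smooth components, settles the Weibull family, and finds the least growth exponent compatible with $P_n(X)\to1$ when no smoothness is assumed. Section 4 treats past extropy, and Section 5 concludes.

\section{Preliminaries}

Let $(t_0,t_1)=\{t:0<F(t)<1\}$. We always assume that $f>0$ almost everywhere on this interval, and that the extropy under discussion (residual in Sections 2 and 3, past in Section 4) is finite on it. Monotonicity refers to this interval. We call $X$ \emph{smooth} if $f$ is positive and continuously differentiable on $(t_0,t_1)$.

\subsection{Coherent systems}

A coherent system of order $n$ is a monotone Boolean function of $n$ labelled variables that depends on each of them. A path set is a set of components whose functioning makes the system function. The system lifetime is $T=\max_P\min_{i\in P}X_i$, the maximum being over path sets. This formula also makes sense for real-valued $X_i$. Nonnegativity is not used in the proof of Theorem \ref{thm:main} or in the results leading to it.

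Let $N_k$ be the number of path sets of size $k$, and put $a_k=N_k/\binom nk$. The signature is given by $P(T=X_{n-k+1:n})=a_k-a_{k-1}$; see \cite{sam07}. The variable $\Lambda(T)$ is the lifetime of the same system with standard exponential components. With
\[
z=z(x)=\frac1{e^x-1},\qquad z'=-z(1+z),
\]
its survival function and density are
\begin{equation}\label{eq:W}
W(x)=(1+z)^{-n}\sum_kN_kz^k,\qquad
w(x)=(1+z)^{-n}\sum_kk\binom nk(a_k-a_{k-1})z^k .
\end{equation}
Its hazard rate is $\mu=w/W$, and Samaniego's function is determined by $\mu(x)=\psi(e^x-1)$. We have $0<\mu\le n$ and $w(x)\le ne^{-x}$.

We measure time by $x=\Lambda(t)$ and put
\[
h(x)=\lambda(\Lambda^{-1}(x)),\qquad H=h\mu .
\]
Then $\lambda_T(t)=H(x)$ and $\lambda(t)-\tau(t)=h(x)(1-z)$. Finiteness of the residual extropy means that $\int_x^\infty h(y)e^{-2y}dy<\infty$ for $x>0$. A change of variables gives
\begin{equation}\label{eq:K}
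-4\J(T;t)=K(x):=\int_x^\infty H(y)\frac{2\mu(y)W^2(y)}{W^2(x)}\,dy,
\qquad K'=2\mu(K-H)\quad\text{a.e.}
\end{equation}
Thus $T$ is DREX if and only if $H\le K$ almost everywhere. The weight in \eqref{eq:K} is a probability density on $(x,\infty)$. This gives the known fact that IFR implies DREX, so $Q_n(X)\le P_n(X)$.

\subsection{Typical systems}

The next theorem is due to Korshunov \cite{kor} and Korshunov and Shmulevich \cite{ks}. An English statement is in \cite[Section 1.1, equation (5) and Theorems 1--3]{shm}, which gives local limit formulas for $N_{m-1}$, $N_m$ and $\binom n{m+1}-N_{m+1}$. Summing those formulas over their ranges yields the weaker form that we need.

\begin{theorem}\label{thm:KS}
There is a sequence $\varepsilon_n\to0$ such that a proportion $1-o(1)$ of the monotone Boolean functions of $n$ variables satisfy, for some $m\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$,
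\begin{gather*}
a_k=0\quad(k\le m-2),\qquad a_k=1\quad(k\ge m+2),\\
|2^{n-m+1}a_{m-1}-1|\le\varepsilon_n,\qquad |2a_m-1|\le\varepsilon_n,\qquad
|2^{m+1}(1-a_{m+1})-1|\le\varepsilon_n .
\end{gather*}
\end{theorem}

We fix such a sequence, and call a coherent system with these properties \emph{typical}, with \emph{centre} $m$. The number $\mathcal D_n$ of monotone Boolean functions satisfies $\log_2\mathcal D_n\sim\binom n{\lfloor n/2\rfloor}$ (Kleitman \cite{kleitman}). At most $n\mathcal D_{n-1}=o(\mathcal D_n)$ of them have an irrelevant variable. Hence a proportion $1-o(1)$ of the coherent systems are typical.

Passing to the dual system replaces $a_k$ by $1-a_{n-k}$. It therefore maps the typical systems with centre $m$ bijectively onto those with centre $n-m$. In particular, for large odd $n$, each of the two centres accounts for half of the typical systems.

For a typical system define
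\[
\xi=\log\frac{N_m}{N_{m-1}},\qquad d=\frac{\xi}{4m-2}.
\]
Since $N_m/N_{m-1}=\frac{n-m+1}{m}\cdot\frac{a_m}{a_{m-1}}$, we have
\begin{equation}\label{eq:xi}
\xi=(n-m)\log2+o(1),\qquad d=\gamma_0\Bigl(1+\frac{2n-4m+1+o(1)}{n}\Bigr).
\end{equation}
Here and below, estimates as $n\to\infty$ are uniform over the typical systems of order $n$.

\section{Results on Residual Extropy}

The average in \eqref{eq:K} depends on the system. We first replace it by the exponential average
\[
A_Lv(x)=\int_0^\infty Le^{-Lu}v(x+u)\,du,
\]
which will let us compare systems of different orders.

\begin{lemma}\label{lem:avg}
Let $T$ be DREX, let $L\ge2$ and $x_0>0$, and suppose that $2\mu\ge L$ on $[x_0,\infty)$. Then on $[x_0,\infty)$ the function $A_LH$ is increasing, and $H\le A_LH$ almost everywhere.
\end{lemma}

\begin{proof}
Since $K\ge H$ a.e., \eqref{eq:K} gives $K'\ge L(K-H)$. Equivalently, $(e^{-Lx}K)'\ge-Le^{-Lx}H$ a.e.\ on $[x_0,\infty)$. For $y\ge x\ge x_0$ we have $W^2(y)/W^2(x)\le e^{-L(y-x)}$, so
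\[
e^{-Lx}K(x)\le2n^2\int_x^\infty h(y)e^{-Ly}dy\longrightarrow0\qquad(x\to\infty).
\]
Integrating the differential inequality over $[x,\infty)$ now gives $K(x)\le A_LH(x)$. Hence $H\le A_LH$ and $(A_LH)'=L(A_LH-H)\ge0$ almost everywhere.
\end{proof}

Next we describe $\mu$ for a typical system. Put
\[
\theta(x)=\frac{x\mu'(x)}{\mu(x)},\qquad \ell(u)=\frac1{1+e^{-u}},
\]
and note that $\ell'=\ell(1-\ell)=\frac14\cosh^{-2}(u/2)$.

\begin{theorem}\label{thm:profile}
For typical systems the following statements hold.
\begin{itemize}
\item[(i)] For each fixed $x_0>\log2$, uniformly in $x\ge x_0$,
\[
\mu(x)=m-\ell(x-\xi)-z\Bigl(\frac n2+O(1)\Bigr),\qquad
\mu'(x)=z(1+z)\Bigl(\frac n2+O(1)\Bigr)-\ell'(x-\xi).
\]
\item[(ii)] For each $M>0$ there is $x_M\in(\log2,\log3)$ such that $\theta\ge M$ on $(0,x_M]$ for large $n$. Moreover, $\theta>0$ on $(0,\xi/2]$ for large $n$.
\item[(iii)] Uniformly in $x\ge\xi/2$,
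\[
\theta(x)=-D(x)+O(n^{-2}),\qquad\text{where}\quad D(x)=\frac{x\,\ell'(x-\xi)}{m-\ell(x-\xi)}.
\]
Here $0\le D\le d+O(n^{-2})$, and $D=d+O(n^{-3/2})$ on $[\xi,\xi+n^{-3/4}]$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $G(x)=(1+z)^{-n}\sum_kc_kz^k$ with $c_k\ge0$, and let $V$ be a random variable with $P(V=k)$ proportional to $c_kz^k$. The usual differentiation of a power series distribution gives
\begin{equation}\label{eq:tilt}
-(\log G)'=\E V-z(n-\E V),\qquad
-(\log G)''=z(1+z)(n-\E V)-(1+z)^2\Var V .
\end{equation}

(i) Take $G=W$, so that the left sides of \eqref{eq:tilt} are $\mu$ and $\mu'$. Then $V\ge m-1$. For large $n$ we have $N_k\le\binom nm\le3N_m$ for all $k$. Since $z\le z(x_0)<1$,
\[
\sum_{k>m}(k-m)^2P(V=k)\le3\sum_{j\ge1}j^2z^j=O(z).
\]
Using $z=e^{-x}(1+z)$, we also have
\[
P(V=m-1\mid V\le m)=\frac1{1+e^\xi z}=\ell\bigl(x-\xi-\log(1+z)\bigr)=\ell(x-\xi)+O(z).
\]
Therefore $\E V=m-\ell(x-\xi)+O(z)$ and $\Var V=\ell'(x-\xi)+O(z)$. Substitution in \eqref{eq:tilt} proves (i).

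(ii) Following Glaser \cite{glaser}, put $\rho=-(\log w)'$, so that $\mu'/\mu=\mu-\rho$. Differentiating $\theta=x(\mu-\rho)$ gives
\begin{equation}\label{eq:ode}
x\theta'=\theta(1+x\mu)-x^2\rho' .
\end{equation}
Apply \eqref{eq:tilt} to $G=w$. By \eqref{eq:W}, $V$ now takes values in $\{m-1,\dots,m+2\}$, so $\Var V\le9/4$. For $x\le\log3$ we have $1+z\le3z$ and
\[
x^2z(1+z)=\frac{(x/2)^2}{\sinh^2(x/2)}\ge\frac34(\log3)^2>0.9 .
\]
Hence, for large $n$,
\begin{equation}\label{eq:rho}
x^2\rho'(x)\ge0.9\Bigl(n-m-2-\frac{27}4\Bigr)\ge0.3\,n\qquad(0<x\le\log3).
\end{equation}
For $\eta\in(0,1/2)$, let $x_M$ be the point where $z=1-\eta$. By (i),
\[
\mu(x_M)=\frac{\eta n}2+O(1),\qquad \theta(x_M)\longrightarrow\frac{x_M(1-\eta)(2-\eta)}{\eta}.
\]
Fix $\eta$ so small that this limit exceeds $M$ and $M\eta<1/4$.

Suppose that $n$ is large and that $\theta\le M$ somewhere in $(0,x_M)$. Let $x$ be the largest such point. Then $\theta(x)=M$, $\theta'(x)\ge0$, and $\mu$ is increasing on $[x,x_M]$. Thus $x\mu(x)\le\mu(x_M)\log3\le\eta n$. Now \eqref{eq:ode} and \eqref{eq:rho} give $x\theta'(x)\le M(1+\eta n)-0.3n<0$, a contradiction. This proves the first assertion.

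For $x_M\le x\le\xi/2$ we have $\ell'(x-\xi)\le e^{x-\xi}\le e^{-x}\le z$. So $\mu'(x)>0$ by (i), which proves the second assertion.

(iii) For $x\ge\xi/2$, part (i) gives $\theta=-D+O(xe^{-x})$, and this error is exponentially small in $n$. Writing $x=\xi+u$, we have
\[
D(\xi+u)=d\,\Bigl(1+\frac u\xi\Bigr)\Bigl(1+\frac{\ell(u)-1/2}{m-\ell(u)}\Bigr)\cosh^{-2}(u/2).
\]
Since $|\ell(u)-1/2|\le|u|/4$, this equals $d+O(n^{-3/2})$ for $|u|\le n^{-3/4}$. For large $n$ and all $u\ge-\xi/2$, it is at most $d\,e^{4|u|/n}\cosh^{-2}(u/2)$. This bound is largest where $\tanh(|u|/2)=4/n$. At that point $|u|=O(1/n)$, so the bound is at most $d+O(n^{-2})$.
\end{proof}

For a smooth component, define
\[
\gamma(t)=\frac{\Lambda(t)\lambda'(t)}{\lambda^2(t)},\qquad g(x)=\gamma(\Lambda^{-1}(x))=\frac{xh'(x)}{h(x)}.
\]
The effects of the component and of the structure then add:
\begin{equation}\label{eq:sum}
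x(\log H)'=g+\theta .
\end{equation}
A decrease of the hazard rate does not in general destroy the DREX property. The next lemma shows that the decrease near $\xi$ does.

\begin{lemma}\label{lem:fail}
For all large $n$, if $X$ is smooth, the system is typical, and $g\le d-n^{-5/4}$ on $[\xi,\infty)$, then $T$ is not DREX.
\end{lemma}

\begin{proof}
By \eqref{eq:sum} and Theorem \ref{thm:profile}(iii), we have $(\log H)'\le-n^{-3}$ on $[\xi,\xi+n^{-3/4}]$ and $(\log H)'\le1$ on $[\xi,\infty)$. With $L=n/2$, it follows that
\[
\frac{A_LH(\xi)}{H(\xi)}\le\frac{L}{L+n^{-3}}+\frac L{L-1}e^{-(L-1)n^{-3/4}}
=1-\frac{2+o(1)}{n^4}<1 .
\]
Theorem \ref{thm:profile}(i) gives $2\mu\ge L$ on $[\xi,\infty)$. If $T$ were DREX, Lemma \ref{lem:avg} and continuity would give $H(\xi)\le A_LH(\xi)$, a contradiction.
\end{proof}

We can now prove the main criterion.

\begin{theorem}\label{thm:main}
Let $X$ be smooth.
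\begin{itemize}
\item[(i)] Suppose that
\begin{itemize}
\item[(A)] $\gamma(t)$ is bounded below as $t\downarrow t_0$;
\item[(B)] $(\lambda-\tau)'(t)>0$ whenever $1/2<F(t)<1$;
\item[(C)] $\liminf_{t\uparrow t_1}\gamma(t)>\gamma_0$.
\end{itemize}
Then every typical system of sufficiently large order is IFR. Hence $P_n(X)\to1$ and $Q_n(X)\to1$.
\item[(ii)] Suppose that $\lambda-\tau$ fails to be increasing on $\{1/2<F<1\}$, or that $\limsup_{t\uparrow t_1}\gamma(t)<\gamma_0$. Then no typical system of sufficiently large order is DREX. Hence $P_n(X)\to0$ and $Q_n(X)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By (C) there are $\epsilon>0$ and $b>\log3$ such that $g\ge\gamma_0+\epsilon$ on $[b,\infty)$. By (A) and continuity, $g\ge-M$ on $(0,\infty)$ for some $M>0$. In view of \eqref{eq:sum}, it suffices to show that $g+\theta\ge0$ everywhere when $n$ is large.

On $(0,x_M]$ this follows from Theorem \ref{thm:profile}(ii). On $[x_M,b]$, Theorem \ref{thm:profile}(i) gives the uniform convergence
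\[
g+\theta\longrightarrow g+\frac{xz(1+z)}{1-z}=x\bigl(\log[h(1-z)]\bigr)' .
\]
The limit is continuous, and it is positive by (B). On $[b,\infty)$, parts (ii) and (iii) of Theorem \ref{thm:profile} and \eqref{eq:xi} give $\theta\ge-\gamma_0-o(1)$. This proves (i).

(ii) If $\limsup\gamma<\gamma_0$, then Lemma \ref{lem:fail} applies for large $n$, because $d\to\gamma_0$ and $\xi\to\infty$.

For the other case, suppose that typical DREX systems exist for infinitely many $n$. Fix $x_0>\log2$ and $L\ge2$. By Theorem \ref{thm:profile}(i), $2\mu/n\to1-z$ uniformly on $[x_0,\infty)$. So Lemma \ref{lem:avg} applies for large $n$, and in the limit $A_L[h(1-z)]$ is increasing on $[x_0,\infty)$. As $L\to\infty$, this function converges pointwise to the continuous function $h(1-z)$. Since $x_0$ was arbitrary, $\lambda-\tau$ is increasing on $\{1/2<F<1\}$.
\end{proof}

\begin{corollary}\label{cor:ifr}
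Let $X$ be smooth and IFR, and suppose that $\gamma(t)\to\gamma_\infty\in[0,\infty]$ as $t\uparrow t_1$. Then $P_n(X)$ and $Q_n(X)$ tend to $1$ if $\gamma_\infty>\gamma_0$, and to $0$ if $\gamma_\infty<\gamma_0$.
\end{corollary}

\begin{proof}
We have $\gamma\ge0$ and $[h(1-z)]'\ge hz(1+z)>0$, so (A) and (B) hold.
\end{proof}

\begin{corollary}\label{cor:closure}
The proportion of coherent systems of order $n$ that preserve DREX tends to $0$. So does the proportion that preserve IFR, that is, the proportion for which $\psi$ is increasing.
\end{corollary}

\begin{proof}
The exponential distribution is IFR and DREX, and it has $\gamma\equiv0$.
\end{proof}

\begin{example}
For the gamma distribution with shape $\alpha$ and unit scale,
\[
\frac1{\lambda(t)}=\int_0^\infty(1+u/t)^{\alpha-1}e^{-u}du .
\]
So $\lambda\to1$, $\lambda'=O(t^{-2})$ and $\gamma\to0$. Almost no system of gamma components is DREX, however large the fixed shape $\alpha$ may be. The half-normal, Gompertz and uniform distributions have $\gamma_\infty=1/2$, $1$ and $\infty$, respectively. For these components almost all systems are IFR and DREX.
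\end{example}

\begin{example}
Let $\Lambda(t)=\sqrt t+t^2$. The hazard rate decreases on $(0,1/4)$ and increases afterwards. Since $\Lambda(1/4)=9/16<\log2$, it increases beyond the median, and (B) holds. The index $\gamma$ tends to $-1$ at $0$ and to $1/2$ at infinity. Thus almost all systems are IFR, although their components are not.
\end{example}

For Weibull components the critical case can also be decided.

\begin{theorem}\label{thm:weibull}
Let $S(t)=\exp\{-(t/\sigma)^\beta\}$ with $\beta,\sigma>0$, and let $\beta^*=4/(4-\log2)$. Then $P_n(X)$ and $Q_n(X)$ both tend to $1$ if $\beta>\beta^*$, and to $0$ if $\beta<\beta^*$. If $\beta=\beta^*$, both tend to $0$ along even $n$ and to $1/2$ along odd $n$.
\end{theorem}

\begin{proof}
Here $g\equiv1-1/\beta$, which equals $\gamma_0$ exactly when $\beta=\beta^*$. The noncritical cases follow from Corollary \ref{cor:ifr} and Theorem \ref{thm:main}(ii).

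Now let $g\equiv\gamma_0$. By \eqref{eq:xi},
\[
\frac{n(d-\gamma_0)}{\gamma_0}\longrightarrow
\begin{cases}
1,&m=n/2,\\
3,&m=(n-1)/2,\\
-1,&m=(n+1)/2.
\end{cases}
\]
In the first two cases, Lemma \ref{lem:fail} shows that $T$ is not DREX for large $n$. In the third case, Theorem \ref{thm:profile} gives $g+\theta>0$ on $(0,\xi/2]$ and
\[
g+\theta\ge\gamma_0-d-O(n^{-2})>0\quad\text{on }[\xi/2,\infty),
\]
so $T$ is IFR. For large odd $n$, half of the typical systems have centre $(n+1)/2$.
\end{proof}

\begin{remark}\label{rem:tail}
The decisive age lies very far in the tail, since \eqref{eq:W} and \eqref{eq:xi} give $W(\xi)=2^{-n^2/4+O(n)}$. By Theorem \ref{thm:profile}(ii), a large typical system of any IFR components has an increasing hazard rate as long as $\Lambda(t)\le\xi/2$. For IFR components, our negative results therefore concern exact membership of the ageing classes, and not behaviour at ages that a life test would reach.
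\end{remark}

We now drop smoothness and ask how slowly a component can age while almost all systems remain DREX. For Weibull components, $|\J(X;t)|$ must grow faster than $\Lambda(t)^{\gamma_0}$, where $\gamma_0=0.1732\ldots$. The exponent for general components is slightly smaller, because $\xi$ always lies near an integer multiple of $\log2$. It is
\[
\delta=\ell\bigl(\tfrac12\log2\bigr)-\ell\bigl(-\tfrac12\log2\bigr)=3-2\sqrt2=0.1715\ldots,
\qquad\text{with}\quad\frac1{1-\delta}=\frac{1+\sqrt2}2 .
\]

\begin{theorem}\label{thm:growth}
Suppose that $\liminf_{k\to\infty}P_{2k}(X)>0$, where $X$ need not be smooth. Then
\[
\liminf_{t\uparrow t_1}\frac{\log|\J(X;t)|}{\log\Lambda(t)}\ge3-2\sqrt2 .
\]
If $X$ is also IFR, then for every $\beta<(1+\sqrt2)/2$ we have $S(t)\le\exp(-t^\beta)$ for all large $t$.
\end{theorem}

\begin{proof}
For every large $k$, some typical system of order $2k$ is DREX. Let $\mu_k$ be its function $\mu$. Put $y_k=(k-\frac12)\log2$ and $p=\ell(-\frac12\log2)$. By Theorem \ref{thm:profile}(i) and \eqref{eq:xi},
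\begin{equation}\label{eq:muk}
\mu_k(y_k+u)=k-\ell\bigl(u-\tfrac12\log2\bigr)+o(1)\qquad\text{uniformly in }u\ge0 .
\end{equation}
Fix $\epsilon\in(0,\delta/4)$, and then $L\ge4$ with $e^{-L\epsilon}\le\epsilon$. Put $B=A_Lh$ and $C_k=A_L(h\mu_k)$. In what follows $k$ is large. By Lemma \ref{lem:avg}, $C_k$ is increasing on $[y_k,\infty)$.

Since $\ell$ is increasing, \eqref{eq:muk} gives
\begin{equation}\label{eq:up}
C_k(y_{k+1})\le(k-p-\delta+\epsilon)B(y_{k+1}).
\end{equation}
It also gives $\mu_k(y_k+u)\ge k-p-\epsilon$ for $0\le u\le\epsilon$, and $\mu_k(y_k+u)\ge k-p-\epsilon-1$ for $u>\epsilon$. Therefore
\begin{equation}\label{eq:low}
C_k(y_k)\ge(k-p-\epsilon)B(y_k)-e^{-L\epsilon}B(y_k+\epsilon).
\end{equation}
To bound the last term, note that
\[
(k-2)B(y_k+\epsilon)\le C_k(y_k+\epsilon)\le C_k(y_{k+1})\le kB(y_{k+1}),
\]
so $B(y_k+\epsilon)\le2B(y_{k+1})$. Combining this with \eqref{eq:up}, \eqref{eq:low} and $C_k(y_k)\le C_k(y_{k+1})$, we obtain
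\[
\frac{B(y_{k+1})}{B(y_k)}\ge\frac{k-p-\epsilon}{k-p-\delta+3\epsilon}\ge1+\frac{\delta-4\epsilon}k .
\]
Multiply these inequalities over $k$, and use $B(x)\ge2^{-L}B(y_k)$ for $y_{k-1}\le x\le y_k$. This shows that $B(x)\ge cx^{\delta-4\epsilon}$ for some $c>0$ and all large $x$. Since
\[
4|\J(X;t)|=A_2h(\Lambda(t))\ge\frac2LB(\Lambda(t))
\]
and $\epsilon$ is arbitrary, the first assertion follows.

Suppose now that $h$ is increasing. For $y\ge2x$ we have $L(y-x)\ge2y$, so
\[
B(x)\le h(2x)+L\int_{2x}^\infty h(y)e^{-2y}dy=h(2x)+o(1).
\]
Hence $h(x)\ge c'x^{\delta-4\epsilon}$ for some $c'>0$ and all large $x$, and
\[
\Lambda^{-1}(x)=\Lambda^{-1}(1)+\int_1^x\frac{dy}{h(y)}=O(x^{1-\delta+4\epsilon}).
\]
Choosing $\epsilon$ with $\beta(1-\delta+4\epsilon)<1$ gives the second assertion.
\end{proof}

Both constants in Theorem \ref{thm:growth} are attained.

\begin{theorem}\label{thm:sharp}
There is a smooth IFR lifetime $X$ on $(0,\infty)$ with $P_n(X)\to1$ and $Q_n(X)\to1$ such that, as $t\to\infty$,
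\[
|\J(X;t)|=\Lambda(t)^{3-2\sqrt2+o(1)},\qquad S(t)=\exp\bigl\{-t^{(1+\sqrt2)/2+o(1)}\bigr\}.
\]
\end{theorem}

\begin{proof}
Put
\[
q(x)=(\log2)\max_{j\in\mathbb Z}\ell'(x-j\log2).
\]
This function is continuous, positive, at most $\gamma_0$, and periodic with period $\log2$. Its mean over a period is the integral of $\ell'$ over $[-\frac12\log2,\frac12\log2]$, which is $\delta$.

Since $u\ell'(u)$ and $\ell''(u)$ are bounded, Theorem \ref{thm:profile}(iii) and \eqref{eq:xi} give
\[
\theta(x)=-(\log2)\,\ell'\bigl(x-(n-m)\log2\bigr)+o(1)\qquad\text{uniformly in }x\ge\xi/2 .
\]
The right side is $o(1)$ for $x\ge n$, and $\theta>0$ on $(0,\xi/2]$. So there are numbers $r_n\to0$ such that every typical system of large order $n$ satisfies
\[
\theta\ge-q-r_n\ \text{ on }(0,n],\qquad \theta\ge-q\ \text{ on }[n,\infty).
\]
Choose a continuous decreasing function $r:[0,\infty)\to[0,1/2]$ that tends to $0$ and satisfies $r(n)\ge r_n$ for large $n$. Define
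\[
g=q+r,\qquad h(x)=\exp\int_1^x\frac{g(y)}y\,dy,\qquad \Lambda^{-1}(x)=\int_0^x\frac{dy}{h(y)} .
\]
Because $0<g\le\gamma_0+1/2<1$, the last integral is finite and tends to infinity with $x$. It defines a smooth IFR lifetime on $(0,\infty)$ with finite residual extropy.

For large $n$, every typical system has $g+\theta\ge0$, and so is IFR by \eqref{eq:sum}. Finally, $h(x)=x^{\delta+o(1)}$, which gives $\Lambda^{-1}(x)=x^{1-\delta+o(1)}$. The bounds $h(x)\le h(x+u)\le h(x)(1+u/x)$ give $A_2h(x)\sim h(x)$. Both asymptotic formulas follow.
\end{proof}

The lifetime just constructed has a heavier tail than the Weibull lifetime with shape $1.208$. Yet almost all systems are IFR for the former, and almost none are DREX for the latter.

\section{Results on Past Extropy}

The variable $-T$ is obtained by applying the dual system to $-X_1,\dots,-X_n$. Since $\widetilde\J(T;t)=\J(-T;-t)$, the lifetime $T$ is IPEX exactly when $-T$ is DREX. Likewise, $T$ is DRHR exactly when $-T$ is IFR. For smooth $X$, the index $\gamma$ of $-X$ at the point $-t$ is
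\[
\widetilde\gamma(t)=\frac{\tau'(t)\log F(t)}{\tau^2(t)} .
\]
Theorem \ref{thm:main} can therefore be reflected. Its outcome changes, however, because a lifetime is bounded below.

\begin{theorem}\label{thm:past}
Let $X$ be a smooth nonnegative lifetime.
\begin{itemize}
\item[(i)] Suppose that $\widetilde\gamma(t)$ is bounded below as $t\uparrow t_1$, that $(\lambda-\tau)'(t)>0$ whenever $0<F(t)<1/2$, and that $\liminf_{t\downarrow t_0}\widetilde\gamma(t)>\gamma_0$. Then every typical system of sufficiently large order is DRHR, and $\widetilde P_n(X)\to1$.
\item[(ii)] If $\lambda-\tau$ fails to be increasing on $\{0<F<1/2\}$, then $\widetilde P_n(X)\to0$.
\item[(iii)] We always have $\limsup_{t\downarrow t_0}\widetilde\gamma(t)\ge1$. Hence the last hypothesis of (i) holds whenever $\widetilde\gamma$ has a finite or infinite limit at $t_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Reflection interchanges $\lambda$ and $\tau$ and reverses time, and the dual of a typical system is typical. So (i) and (ii) follow from Theorem \ref{thm:main} applied to $-X$.

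For (iii), let $\widetilde h$ be the function $h$ of $-X$. Then
\[
\int_1^\infty\frac{dx}{\widetilde h(x)}=F^{-1}(e^{-1})-t_0<\infty .
\]
If $\widetilde\gamma\le1$ near $t_0$, then $\widetilde h(x)=O(x)$ and this integral diverges, a contradiction.
\end{proof}

\begin{corollary}\label{cor:past}
If $X$ is a smooth DRHR lifetime and $\widetilde\gamma$ has a finite or infinite limit at $t_0$, then $\widetilde P_n(X)\to1$. This holds in particular for every Weibull or gamma lifetime with shape above $1/2$.
\end{corollary}

\begin{proof}
The variable $-X$ is IFR, so the first two hypotheses of Theorem \ref{thm:past}(i) hold as in the proof of Corollary \ref{cor:ifr}. The third holds by Theorem \ref{thm:past}(iii).

A Weibull or gamma lifetime with shape $\alpha$ has finite past extropy exactly when $\alpha>1/2$. Its density is decreasing or log-concave, so it is DRHR. As $t\downarrow0$, we have $t\tau(t)\to\alpha$ and $tf'(t)/f(t)\to\alpha-1$. Hence
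\[
\frac{\tau'}{\tau^2}=\frac{f'}{f\tau}-1\longrightarrow-\frac1\alpha,
\]
and $\widetilde\gamma\to\infty$.
\end{proof}

With exponential components, therefore, almost every coherent system is IPEX and almost none is DREX. Corollary \ref{cor:past} concerns a fixed component distribution, and it cannot be turned into a closure property.

\begin{theorem}
The proportion of coherent systems of order $n$ that preserve IPEX tends to $0$.
\end{theorem}

\begin{proof}
Fix a typical system of large order. By Theorem \ref{thm:main}(ii), the function $K$ in \eqref{eq:K}, formed from the dual system and $h\equiv1$, fails to be increasing.

For $c>1$, let $X_c$ have distribution function $te^{1-c}$ on $[0,1]$ and $e^{t-c}$ on $[1,c]$. This lifetime is DRHR, and hence IPEX. The function $h$ of $-X_c$ is $h_c(x)=\max\{1,e^{x-c+1}\}$. Let $K_c$ be formed from the dual system and $h_c$.

We have $h_c\to1$ as $c\to\infty$, and $h_c(x)w^2(x)\le n^2e^{-x}$. By dominated convergence, $K_c\to K$ pointwise. So $K_c$ fails to be increasing for large $c$, and the given system with components distributed as $X_c$ is not IPEX.
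\end{proof}

\section{Conclusion}

Closure theorems for IFR, DREX and IPEX apply to a vanishing proportion of coherent systems. For a typical system with smooth i.i.d.\ components, Theorem \ref{thm:main} replaces them by conditions on the component alone, in which the constant $(\log2)/4$ is critical. The limiting proportions of DREX and IFR systems are determined for every Weibull distribution. Without smoothness, the least growth exponent of the component's residual extropy is $3-2\sqrt2$. For past extropy, the corresponding endpoint condition holds automatically whenever the index has a limit.

Theorem \ref{thm:main} does not decide all boundary cases. These include an index that is unbounded below at $t_0$, one that approaches or oscillates across $\gamma_0$, and equality in (B). Theorems \ref{thm:weibull} and \ref{thm:sharp} show that, near $\gamma_0$, the answer can depend on the parity of $n$ and on the behaviour of the index near multiples of $\log2$. It remains open how the critical shape changes when systems are drawn from a smaller family, such as networks, or when the components are not identically distributed.

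\end{document}
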